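# Linear Control Is Optimal up to a Universal Constant against Per-Step Adversarial Perturbations of Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training bounds the perturbation of every sample. Its linear-quadratic analogue has been solved with this bound relaxed to one on average power. We study the unrelaxed problem and compare linear controllers with all causal ones, including nonlinear, time-varying and randomized controllers.

Consider a regular LQG plant with unknown initial state and noise covariance $\sigma^2I$. An adversary adds a vector of Euclidean norm at most $\sqrt\varepsilon$ to each noise vector. We show that the optimal cost exceeds the LQG cost by
$$\sigma\sqrt\varepsilon\,\|G_\star\|_4^2+\varepsilon\gamma_\infty^2,$$
up to constant factors that do not depend on the plant or its dimensions. Here $G_\star$ is the LQG closed loop and $\gamma_\infty$ is the optimal $\mathcal H_\infty$ norm. A linear time-invariant controller attains this order.

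Under state feedback, static gains come within a factor $\pi/2$ of the optimal excess cost, for any Gaussian noise covariance and any $\ell_p$ ball with $p\ge2$. If the adversary instead corrupts only the sensor, there are plants of order $2n+1$ on which every stabilizing linear time-invariant controller loses a factor $\Omega(\sqrt n/\log n)$.

## 1 Introduction

In adversarial training, a model is fitted to data in which each sample has been moved within a small ball so as to increase the loss (Madry et al., 2018). Lee, Zhang, Hassani and Matni (2022) carried this idea to linear-quadratic control by letting an adversary observe the process noise and add a perturbation to it. They solved the state feedback problem with one Riccati equation and bounded the nominal cost of the resulting controller. A sequel treats measurement feedback (Lee et al., 2023).

Their adversary obeys the per-sample bound only on average over time, and this is what makes the problem linear-quadratic. With the bound imposed at every step, one obtains a minimax problem of the type posed by Witsenhausen (1968), now with stochastic noise as well. Value functions are no longer quadratic and optimal controllers can be nonlinear. Under partial observation, a controller can also use the hard bound to infer the state.

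It has therefore been unclear whether the tractable problem says anything about the one that motivated it. It has also been unclear which properties of a plant determine the damage that the adversary can do.

We address both questions through the *excess* over the optimal nominal cost. This is the informative quantity, because a constant-factor bound on total cost says nothing when the budget is small.

### 1.1 Contributions

- **State feedback.** Take any Gaussian noise covariance and any $\ell_p$ ball with $2\le p\le\infty$. Static Riccati gains come within a factor $\pi/2$ of the smallest excess cost of any causal controller (Theorem 1). For $p=2$ these are the gains of Lee et al. (2022).
- **Measurement feedback.** This is the main result. For isotropic Gaussian noise, a Euclidean ball and an unknown initial state, we determine the optimal excess cost of every regular plant up to universal constants (Theorem 2). One linear time-invariant (LTI) controller attains this order, even against an adversary that knows the future and is limited only in power. We also bound the nominal performance that this controller gives up.
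- **A separation.** The main result requires an adversary that can perturb all of the noise. Against attacks on the sensor alone, LTI controllers can be polynomially worse than nonlinear ones (Theorem 3).

### 1.2 Related Work

The closest works are Lee et al. (2022, 2023), which build on the mixed-signal problem of Doyle et al. (1994). Mixed $\mathcal H_2/\mathcal H_\infty$ design (Malik et al., 2024; Pai et al., 2026) and distributionally robust control (Taşkesen et al., 2023; Martin and Belgioioso, 2026) offer other ways to balance performance and robustness. For energy-bounded disturbances, nonlinear controllers have no advantage (Khargonekar and Poolla, 1986). Arguments of this kind use worst-case disturbances that need not obey a per-step bound.

Minimax control with per-step bounds has been approached by dynamic programming (Witsenhausen, 1968; Bertsekas and Rhodes, 1973) and by predictive control (Scokaert and Mayne, 1998). Affine policies are optimal in certain scalar problems (Bertsimas et al., 2010), while nonlinear controllers can be strictly better for peak costs (Stoorvogel, 1995).

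In statistics, linear estimators are near-minimax over boxes (Donoho et al., 1990), and over intersections of ellipsoids up to logarithmic factors (Juditsky and Nemirovski, 2018). Our problem has one constraint per time step, so we need an argument that loses nothing as the number of constraints grows. Bartl and Wiesel (2023) compute first-order sensitivities to causal perturbations, and Corollary 1 is a result of that kind.

We borrow three tools. Sign rounding and the constant $2/\pi$ come from Rietz (1974) and Nesterov (1998). Simultaneous approximation in $L^2$ and $L^\infty$ comes from Kaftal et al. (1992) and Pisier (1992). The proof of Proposition 2 combines a theorem of Bonsall (1984) with the argument behind the van Trees inequality (Gill and Levit, 1995).

**Notation:** $|x|$ is the Euclidean norm of a vector and $\|x\|$ is the $\ell^2$ norm of a signal. For a matrix function $G$ on the unit circle,
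$$\|G\|_q^q=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}(G^*G)^{q/2}\,d\theta,$$
and $\|G\|_\infty$ is its largest operator norm. A filter is *causal* if its impulse response vanishes for $t<0$, and *strictly anticausal* if it vanishes for $t\ge0$. The unit delay is $S$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. Constants in $O(\cdot)$ may depend on the problem and the controller.

## 2 Adversarially Robust Control with a Per-Step Budget

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t+Fd_t,\qquad d_t=w_t+\delta_t,\tag{1}$$
with i.i.d. noise $w_t\sim\mathcal N(0,\Sigma_w)$ and performance output $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$.

**Assumption 1.** $(A,B,Q^{1/2})$ is stabilizable and detectable, and $R\succ0$. In addition, one of the following holds.

- *State feedback:* $E=I$ and $y_t=x_t$.
- *Regular measurement feedback:* $(C,A)$ is detectable, $FF^\top\succ0$, and $\begin{bmatrix}A-\lambda I&E\\C&F\end{bmatrix}$ has full row rank for $|\lambda|=1$.

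A *controller* $\pi$ is any measurable rule $u_t=\pi_t(y_0,\dots,y_t,\omega)$, where $\omega$ is an independent random seed. The *adversary* holds a private random variable that is independent of $\omega$ and of $(w_t)_{t\ge0}$. It chooses $x_0$ from that variable, and $\delta_t$ from that variable and $w_0,\dots,w_t$. The law of the initial state is thus unknown to the controller.

Let $\mathcal D$ be the $\ell_p$ ball of radius $r=\sqrt\varepsilon>0$. The per-step adversarial cost is
$$\mathrm{AC}^{\rm step}(\pi)=\sup_{b<\infty}\ \limsup_{T\to\infty}\ \frac1T\ \sup_{\mathbb E|x_0|^2\le b,\ \delta_t\in\mathcal D}\ \mathbb E\sum_{t<T}|z_t|^2 .\tag{2}$$
Changing the constraint on $\delta$ gives three related costs.

- The nominal cost $\mathrm{NC}$ has $\delta=0$.
- The cost $\mathrm{AC}$ of Lee et al. has $\sum_{t<T}|\delta_t|^2\le T\varepsilon$.
- The cost $\mathrm{AC}^{\rm any}$ imposes that budget only in expectation, and lets $\delta$ depend on future noise.

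For $p=2$ we have $\mathrm{AC}^{\rm step}\le\mathrm{AC}\le\mathrm{AC}^{\rm any}$. We write $\mathrm{NC}_\star$ for the optimal LQG cost and $\mathrm{AC}^{\rm step}_\star$ for the infimum of (2) over all controllers.

We begin with state feedback. Call a diagonal matrix $\Lambda\succ0$ *feasible* if the equations
$$M=P+P(\Lambda-P)^{-1}P,\qquad K=-(R+B^\top MB)^{-1}B^\top MA,$$
$$P=Q+K^\top RK+(A+BK)^\top M(A+BK)\tag{3}$$
have a solution with $0\preceq P\prec\Lambda$. Let $(P_\Lambda,M_\Lambda,K_\Lambda)$ be the minimal such solution. For $\Lambda=\gamma^2I$, the gain $K_\Lambda$ is the adversarially robust gain of Lee et al. (2022). Define
$$\beta(\Lambda)=\max_{\delta\in\mathcal D}\delta^\top\Lambda\delta,\qquad \overline{\mathrm{AC}}=\inf_{\Lambda\text{ feasible}}\big\{\operatorname{tr}(M_\Lambda\Sigma_w)+\beta(\Lambda)\big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds with state feedback, $\Sigma_w\succeq0$, and $2\le p\le\infty$. For every feasible $\Lambda$, the gain $K_\Lambda$ is stabilizing and satisfies $\mathrm{AC}^{\rm step}(K_\Lambda)\le\operatorname{tr}(M_\Lambda\Sigma_w)+\beta(\Lambda)$. Moreover,*
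$$\frac2\pi\big(\overline{\mathrm{AC}}-\mathrm{NC}_\star\big)\ \le\ \mathrm{AC}^{\rm step}_\star-\mathrm{NC}_\star\ \le\ \overline{\mathrm{AC}}-\mathrm{NC}_\star .$$
*For $p=2$, the infimum defining $\overline{\mathrm{AC}}$ may be restricted to $\Lambda=\gamma^2I$.*

The proof is in Appendix A. It replaces each coordinate of a Gaussian attack by a multiple of its sign. It then shows that no controller can cancel the part of the response that is linear in the underlying Gaussian variables.

**Remark.** For $p=\infty$, the constant in this bound on the optimal value is sharp. When $A=B=0$ and $\Sigma_w=0$, the theorem reduces to the semidefinite bound for maximizing $\delta^\top Q\delta$ over a cube. There $2/\pi$ is best possible (Alon and Naor, 2006), and approximating the value within a better constant is NP-hard (Briët et al., 2017). For $p=2$, the scalar plant with $A=B=0$ shows that the constant cannot exceed $\sqrt{2/\pi}$.

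## 3 Excess Cost Bounds

Rounding does not extend to measurement feedback, because the rounding error may expose a disturbance that the adversary needs to hide. We therefore use different attacks. Throughout this section, $\Sigma_w=\sigma^2I$ with $\sigma>0$, and $p=2$.

Let $G_\star$ be the closed-loop map from $d$ to $z$ under LQG control, so that $\mathrm{NC}_\star=\sigma^2\|G_\star\|_2^2$. Let $\gamma_\infty$ be the infimum of the closed-loop $\mathcal H_\infty$ norm over stabilizing LTI controllers. We exclude the trivial case $\gamma_\infty=0$, in which $G_\star=0$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose Assumption 1 holds, $\Sigma_w=\sigma^2I$, and $p=2$. Put*
$$\Phi=\sigma\sqrt\varepsilon\,\|G_\star\|_4^2+\varepsilon\gamma_\infty^2 .$$

1. *Every controller satisfies $\mathrm{AC}^{\rm step}(\pi)\ge\mathrm{NC}_\star+c\,\Phi$.*
2. *There is a stabilizing finite-order LTI controller $K$ such that*
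$$\mathrm{AC}^{\rm any}(K)\le\mathrm{NC}_\star+220\,\Phi,\qquad \mathrm{NC}(K)-\mathrm{NC}_\star\lesssim\min\Big\{\varepsilon\gamma_\infty^2,\ \frac{\sigma^2\|G_\star\|_4^4}{\gamma_\infty^2}\Big\}.$$

All three adversaries therefore cause the same optimal excess cost, up to a universal factor. In particular, an LTI controller that minimizes the relaxed objective $\mathrm{AC}$ is within a factor $220/c$ of the best per-step excess over all controllers. We have not tried to optimize the constants.

The theorem also indicates how much robustness to use. The two terms of $\Phi$ are equal at
$$\varepsilon_c=\sigma^2\|G_\star\|_4^4/\gamma_\infty^4.$$
Below this budget, the dominant attack amplifies the noise. Above it, the dominant attack ignores the noise. The controller in part 2 is designed for a squared $\mathcal H_\infty$ level of order $\gamma_\infty^2(1+\sqrt{\varepsilon_c/\varepsilon})$. Controllability and observability enter only through $\|G_\star\|_4$ and $\gamma_\infty$.

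We use the standard Youla parametrization about the LQG controller (Zhou et al., 1996). The closed loops of stabilizing finite-order LTI controllers are exactly
$$G=G_\star+U\Theta V,\qquad \Theta\text{ stable, real and rational}.\tag{4}$$
Here $U$ and $V$ are stable and rational, with $U^*U=I$ and $VV^*=I$. The signal $Vd$ is the normalized innovation, and $V=S$ under state feedback. Optimality of $G_\star$ means that
$$g:=U^*G_\star V^*\ \text{ is strictly anticausal},\qquad \|G\|_2^2=\|G_\star\|_2^2+\|G-G_\star\|_2^2 .\tag{5}$$
We abbreviate $m=\|G_\star\|_4$.

### 3.1 Upper Bound

The LQG closed loop can have peaks far above $\gamma_\infty$. The next lemma removes them in two ways. One gives a controller. The other gives a test filter for the lower bound.

**Lemma 1.** *For every $\lambda\ge\gamma_\infty$ there are a closed loop $G$ of the form (4) and a real rational filter $Y$, without poles on the unit circle, such that $U^*YV^*$ is strictly anticausal and*
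$$\|G\|_\infty\le12\lambda,\qquad\|Y\|_\infty\le6\lambda,\qquad m\lesssim\|G\|_4\le6m,$$
$$\max\{\|G-G_\star\|_2,\ \|Y-G_\star\|_2\}\le3\tau.$$
*Here $\tau^2\le m^4/(4\lambda^2)$ and $\tau^2\lesssim\gamma_\infty^2m^4/\lambda^4$.*

*Proof of Theorem 2, part 2.* For a stable closed loop, expand
$$\|G(w+\delta)\|^2=\|Gw\|^2+2\langle G^*Gw,\delta\rangle+\|G\delta\|^2.$$
The initial state and the ends of the horizon contribute $o(T)$. The Cauchy–Schwarz inequality then gives
$$\mathrm{AC}^{\rm any}\le\sigma^2\|G\|_2^2+2\sigma r\|G\|_4^2+r^2\|G\|_\infty^2 .$$
Apply Lemma 1 with $\lambda^2=\gamma_\infty^2+\sigma m^2/r$. By (5), the excess is at most
$$9\sigma^2\tau^2+72\sigma rm^2+144\lambda^2r^2\le220\,\Phi.$$
The nominal gap is at most $9\sigma^2\tau^2$. The two bounds on $\tau$ give the two terms in the minimum. ∎

### 3.2 Lower Bound

The first adversary moves the noise along the causal part of the cost gradient. It changes the law of the disturbance by little in relative entropy, which limits what any controller can gain by adapting to it.

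**Proposition 1.** *Let $G\neq0$ be a closed loop of the form (4). Let $Y$ be real and rational, without poles on the unit circle, with $U^*YV^*$ strictly anticausal. Let $L$ be the causal part of $G^*G$. For two-sided noise $w$, put $a=Lw$ and $\alpha^2=\mathbb E|a_0|^2$. Then for every $\eta>0$ and every controller,*
$$\mathrm{AC}^{\rm step}(\pi)\ge\sigma^2\|G\|_2^2+2r\,\mathbb E\frac{|a_0|^2}{\sqrt{\eta^2\alpha^2+|a_0|^2}}-4\sigma^2\|G-Y\|_2^2-r^2\Big(4\|G-Y\|_\infty^2+2(1+\eta^{-2})\|Y\|_\infty^2\Big).$$

The second adversary plays a bounded random signal that is independent of the noise. The $\mathcal H_\infty$ optimum is attained, up to a constant, by a signal concentrated in one frequency band. We constrain such a signal to stay in $\mathcal D$ while keeping its Fisher information bounded.

**Proposition 2.** *Every controller satisfies $\mathrm{AC}^{\rm step}(\pi)-\mathrm{NC}_\star\gtrsim\varepsilon\gamma_\infty^2$.*

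*Proof of Theorem 2, part 1.* Apply Proposition 1 with $\eta=1$ and with $G,Y$ from Lemma 1.

Since $a_0$ is Gaussian, $\mathbb E|a_0|^4\le3\alpha^4$. Jensen's inequality, under the law weighted by $|a_0|^2/\alpha^2$, shows that the expectation in Proposition 1 is at least $\alpha/2$. Since $G^*G$ is Hermitian,
$$\alpha\ge\sigma\|G\|_4^2/\sqrt2\gtrsim\sigma m^2.$$
Hence there are universal constants $0<c_1\le c_2$ such that, for all $\lambda\ge\gamma_\infty$,
$$\mathrm{AC}^{\rm step}(\pi)-\mathrm{NC}_\star\ge c_1\sigma rm^2-c_2\Big(\frac{\sigma^2\gamma_\infty^2m^4}{\lambda^4}+\lambda^2r^2\Big).$$

Let $\kappa=c_1/(4c_2)$. If $\gamma_\infty^2\le\kappa^3\sigma m^2/r$, choose $\lambda^2=\kappa\sigma m^2/r$. Each subtracted term is then at most $c_1\sigma rm^2/4$, so the excess is at least $c_1\sigma rm^2/2\ge c_1\Phi/4$.

Otherwise $\Phi\le(1+\kappa^{-3})\varepsilon\gamma_\infty^2$, and Proposition 2 applies. ∎

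For small budgets, the same argument gives the exact leading term.

**Corollary 1.** *Under the assumptions of Theorem 2, fix the plant and $\sigma$, and let $a$ be as in Proposition 1 with $G=G_\star$. As $\varepsilon\to0$,*
$$\mathrm{AC}^{\rm step}_\star=\mathrm{NC}_\star+2\sqrt\varepsilon\,\mathbb E|a_0|+o(\sqrt\varepsilon).$$

*Proof.* For the lower bound, take $G=Y=G_\star$ in Proposition 1, then let $\varepsilon\to0$ and afterwards $\eta\to0$. For the upper bound, use LQG control. By causality, the cross term $2\langle G_\star^*G_\star w,\delta\rangle$ has average expectation at most $2r\,\mathbb E|a_0|$. The remaining term is at most $r^2\|G_\star\|_\infty^2$. ∎

## 4 An Example: Attacks on the Sensor Alone

In Theorem 2 the adversary can perturb every noise channel. The model of Lee et al. (2023) also allows the noise and the adversary to enter through different matrices. In that generality, LTI controllers need not be near-optimal.

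**Theorem 3.** *For every $n\ge2$ there is a stable plant of order $2n+1$, with one input and one measurement, that satisfies Assumption 1 and has the following property. Suppose the adversary only adds a scalar $|\delta_t|\le1$ to the measurement. Then every stabilizing LTI controller has $\mathrm{AC}^{\rm step}\ge1/3$, while some nonlinear periodic controller has $\mathrm{AC}^{\rm step}\lesssim(\log n)/\sqrt n$.*

The task is to track a sum of $n$ weak oscillators with rationally independent frequencies. A linear controller that tracks them must pass an attack at one of their frequencies. A bounded attack, however, cannot imitate many oscillators at once, and a nonlinear controller can exploit this. The proof is in Appendix C.

## 5 Conclusion

For an adversary that perturbs isotropic Gaussian noise within a Euclidean ball, relaxing the per-step budget to an average budget changes the optimal excess cost by at most a universal factor. That excess is determined by the $\mathcal H_4$ norm of the LQG loop and the optimal $\mathcal H_\infty$ norm. Under state feedback the factor is at most $\pi/2$, for any noise covariance. For attacks on the sensor alone, LTI design can be far from optimal.

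We have not determined the best constant in Theorem 2, or in Theorem 1 for $p=2$. We also do not know whether the separation in Theorem 3 has the largest possible order.

## Appendix A: Proofs from Section 2

### A.1 Proof of Theorem 1

**Upper bound.** For all vectors $y,\delta$,
$$(y+\delta)^\top P(y+\delta)\le y^\top My+\delta^\top\Lambda\delta.$$
Take $y=(A+BK)x_t+w_t$ and use (3). This gives
$$\mathbb E\big[|z_t|^2+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\big]\le\operatorname{tr}(M\Sigma_w)+\beta(\Lambda).$$
Summing over $t$ proves the cost bound. Stability follows from (3), $M\succeq P$ and detectability.

**A Gaussian relaxation.** For a finitely supported sequence $h=(h_0,h_1,\dots)$, define
$$\mathcal J(h)=\min_u\sum_{t\ge1}|z_t|^2\quad\text{subject to}\quad x_1=h_0,\quad x_{t+1}=Ax_t+Bu_t+h_t .$$
This is a nonnegative quadratic form in $h$. Let $\mathcal J_N$ be the same minimum over the first $N$ steps. Convergence of the LQR Riccati recursion gives $\mathcal J_N(h)\uparrow\mathcal J(h)$.

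Let $n$ be the state dimension. Let $D=(D_0,D_1,\dots)$ be a finitely supported sequence of matrices with $n$ rows and at least $n$ columns. Let $\iota$ equal $[\Sigma_w^{1/2}\ \ 0]$ at time zero and vanish afterwards. Define:

- $J(D)$, the sum of $\mathcal J$ over the columns of $\iota+D$;
- $s_i(D)^2$, the sum of squares of all entries in row $i$ of the matrices $D_t$;
- $J_\star=\sup\{J(D):s(D)\in\mathcal D\}$.

Note that $J(0)=\mathrm{NC}_\star$.

**Rounding.** Fix $D$ with $s=s(D)\in\mathcal D$. We can write $J(\kappa D)=\mathrm{NC}_\star+2\kappa J_1+\kappa^2J_2$ with $J_2\ge0$. In computing $J_\star$ we may assume $J_1\ge0$, since otherwise $-D$ does better.

Let $\nu_t$ be i.i.d. standard Gaussian vectors with $w_t=[\Sigma_w^{1/2}\ \ 0]\nu_t$. The adversary supplies the unobserved coordinates, and the values for $t<0$, from its private randomness. It chooses $x_0=0$ and
$$\delta_{t,i}=s_i\operatorname{sign}\Big(\sum_jD_j\nu_{t-j}\Big)_i .$$
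Then $\delta_t\in\mathcal D$, and $\mathbb E[\delta_t\nu_j^\top]=\kappa D_{t-j}$ with $\kappa=\sqrt{2/\pi}$.

Take any controller with finite cost, and fix $j\ge0$. The sequences $\mathbb E[x_t\nu_j^\top]$ and $\mathbb E[u_t\nu_j^\top]$ vanish for $t\le j$. They obey the plant equation with disturbance $(\iota+\kappa D)_{t-j}$. Bessel's inequality gives
$$\mathbb E\sum_{t<T}|z_t|^2\ge\sum_{j<T}\sum_{t<T}\big\|\mathbb E[z_t\nu_j^\top]\big\|_F^2\ge T\,J(\kappa D)-o(T).$$
Since $\kappa\ge\kappa^2$, it follows that
$$\mathrm{AC}^{\rm step}_\star-\mathrm{NC}_\star\ge\frac2\pi\,(J_\star-\mathrm{NC}_\star).$$
It remains to show $J_\star\ge\overline{\mathrm{AC}}$.

**Duality.** The set of points $(J(D),s_1(D)^2,\dots,s_n(D)^2)$ is convex. To realize the convex combination of $D$ and $D'$ with weight $\theta$, pad them to equal width, take $\theta D+(1-\theta)D'$, and append the columns of $\sqrt{\theta(1-\theta)}\,(D-D')$.

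The set $\{(s_i^2)_i:s\in\mathcal D\}$ is also convex, because $p\ge2$. The choice $D=0$ is strictly feasible. Lagrange duality therefore gives a diagonal $\Lambda_0\succeq0$ such that
$$J(D)-\sum_i(\Lambda_0)_{ii}\,s_i(D)^2+\beta(\Lambda_0)\le J_\star\quad\text{for all }D.\tag{6}$$
For $p=2$, we may replace $\Lambda_0$ by $\|\Lambda_0\|I$, which has the same value of $\beta$. Scaling up one appended column in (6) shows that
$$\mathcal J(h)\le\sum_th_t^\top\Lambda_0h_t\quad\text{for all }h.\tag{7}$$

Let $\Lambda=\Lambda_0+\eta I$ with $\eta>0$. Iterate (3) from $P^{(0)}=0$, and suppose that $P^{(j)}\prec\Lambda$ for $j<N$. Then the $N$-step game with payoff $\sum_t(|z_t|^2-\delta_t^\top\Lambda\delta_t)$, started from $x$, has a feedback saddle point with value $x^\top P^{(N)}x$.

Now play the saddle-point disturbance sequence in open loop. Completing the square writes the payoff as the value plus a signed sum of squares, each of which vanishes at the saddle-point inputs. Those inputs are therefore stationary. The payoff is convex in the inputs, so they minimize it. Thus $h=(x,\delta_1,\dots,\delta_N)$ satisfies
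$$\mathcal J(h)\ge x^\top P^{(N)}x+\sum_{t\ge1}\delta_t^\top\Lambda\delta_t .\tag{8}$$
With (7), this gives $P^{(N)}\preceq\Lambda_0\prec\Lambda$. By induction, the iteration is well defined and bounded. It is increasing, so it converges to $P_\Lambda$, and $\Lambda$ is feasible.

Finally, for each column $y$ of $\Sigma_w^{1/2}$, put $\delta_0=(\Lambda-P^{(N)})^{-1}P^{(N)}y$ and apply (8) with $x=y+\delta_0$. Use the sequences $(\delta_0,\delta_1,\dots)$ as the columns of $D$. Then (6) gives
$$\operatorname{tr}(M^{(N)}\Sigma_w)+\beta(\Lambda_0)\le J_\star.$$
Letting $N\to\infty$ and then $\eta\to0$ proves $\overline{\mathrm{AC}}\le J_\star$. ∎

## Appendix B: Proofs for Section 3

We use three classical results.

- **Riesz projection.** For $q=4,6$, the map taking a matrix function to its causal part is bounded in $\|\cdot\|_q$, with a constant independent of the matrix size (Berkson et al., 1986).
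- **Bonsall's theorem (1984).** The norm of a scalar Hankel operator on $H^2$ is at most a universal constant times the supremum of its norms on normalized reproducing kernels.
- **Brascamp–Lieb inequality (1976).** A probability density proportional to $e^{-|\xi|^2/2}$ times a log-concave function has covariance at most $I$.

We also write $G_r=G_\star-UgV$. Every closed loop then has the form $G=G_r+U(g+\Theta)V$, and
$$G_r=G-UU^*GV^*V,\qquad U^*G_rV^*=0.\tag{9}$$

### B.1 Proof of Lemma 1

We first prove a version of the estimate of Kaftal et al. (1992), by the usual outer function argument.

**Lemma 2.** *Let $X,H$ be real rational matrix functions without poles on the unit circle. Suppose $X-H$ is causal and $\|H\|_\infty\le b$, where $b>0$. Then there is a function $X'$ of the same kind such that $X'-X$ is causal, $\|X'\|_\infty\le3b$ and $\|X'\|_2\le2\|X\|_2$. The same holds with "strictly anticausal" in place of "causal".*

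*Proof.* Let $\Omega$ be the causal outer spectral factor with
$$\Omega\Omega^*=(I+X^*X/b^2)^{-1},$$
normalized so that its constant coefficient $\Omega_0$ is positive definite. Put $X'=X\Omega+H(I-\Omega)$. Then $X'-X=(H-X)(I-\Omega)$ is causal.

We have $\|\Omega\|_\infty\le1$ and $\|X\Omega\|_\infty\le b$, so $\|X'\|_\infty\le3b$. By Szegő's formula,
$$\|I-\Omega\|_2^2\le2\operatorname{tr}(I-\Omega_0)\le-2\log\det\Omega_0=\frac1{2\pi}\int\log\det(I+X^*X/b^2)\,d\theta\le\frac{\|X\|_2^2}{b^2}.$$
Hence $\|X'\|_2\le2\|X\|_2$. For the second statement, take $\Omega$ anticausal. ∎

Choose a closed loop $G_c$ with $\|G_c\|_\infty\le2\gamma_\infty$, and put $f=U^*G_cV^*$. Then $f-g$ is causal and $\|f\|_\infty\le2\gamma_\infty$. By (9), $\|G_r\|_\infty\le4\gamma_\infty$ and $\|G_r\|_4\le2m$. Also $\|g\|_4\le m$.

Split $g=g_1+g_2$, where $g_1=g(I+g^*g/\lambda^2)^{-1}$, and set $\tau=\|g_2\|_2$. A singular value $s$ of $g$ gives singular values $s\lambda^2/(\lambda^2+s^2)$ of $g_1$ and $s^3/(\lambda^2+s^2)$ of $g_2$. Therefore
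$$\|g_1\|_\infty\le\frac\lambda2,\qquad\|g_1\|_4\le m,\qquad\tau^2\le\min\Big\{\frac{m^4}{4\lambda^2},\ \frac{\|g\|_6^6}{\lambda^4}\Big\}.$$

Apply Lemma 2 twice with $X=g_2$.

- The causal version, with $H=f-g_1$ and $b=5\lambda/2$, gives a function $X'$. Put $\hat g=g_1+X'$. Then $\hat g-g$ is causal and $\|\hat g\|_\infty\le8\lambda$.
- The anticausal version, with $H=-g_1$ and $b=\lambda/2$, gives a function $X''$. Put $\tilde g=g_1+X''$. Then $\tilde g$ is strictly anticausal and $\|\tilde g\|_\infty\le2\lambda$.

Both $\hat g$ and $\tilde g$ are within $3\tau$ of $g$ in $\|\cdot\|_2$. Moreover,
$$\|\hat g\|_4\le m+(\|X'\|_\infty\|X'\|_2)^{1/2}\le4m.$$
Set $G=G_r+U\hat gV$ and $Y=G_r+U\tilde gV$. These satisfy the stated upper bounds on their norms.

The Youla parameter of $G$ is the causal part of $U^*GV^*$. Boundedness of the Riesz projection therefore gives $m\lesssim\|G\|_4$.

Finally, run the construction at $\lambda=\gamma_\infty$. Since $g$ is the strictly anticausal part of $\hat g$,
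$$\|g\|_6^6\lesssim\|\hat g\|_6^6\le\|\hat g\|_\infty^2\|\hat g\|_4^4\lesssim\gamma_\infty^2m^4.$$
This gives the second bound on $\tau$ for every $\lambda$. ∎

### B.2 A representation of arbitrary controllers

Both adversaries simulate a disturbance at negative times, including fictitious noise, and use it to choose $x_0$.

**Lemma 3.** *Let $G$ be a closed loop of the form (4), and let $(d_t)_{t\in\mathbb Z}$ have second moments bounded by $b$. Let $x_0$ be the steady-state Kalman prediction error produced by $(d_t)_{t<0}$. Under state feedback, take $x_0=d_{-1}$. For every controller there is a signal $v$, zero for $t<0$, such that*
$$z_t=(Gd)_t+(Uv)_t+o_t\qquad(t\ge0).$$
*Each $v_t$ is a function of $\omega$ and $((Vd)_s)_{s\le t}$. The quantities $\mathbb E|x_0|^2$ and $\mathbb E\|o\|^2$ are bounded in terms of $b$, the plant and $G$. If $\mathbb E\sum_{t<T}|z_t|^2=O(T)$, then $\mathbb E\sum_{t<T}|v_t|^2=O(T)$.*

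*Proof.* Run the steady-state Kalman predictor $\hat x$ from $\hat x_0=0$. Its error is a stable linear function of $d$ and does not depend on $u$. By the choice of $x_0$, its normalized innovation equals $e=Vd$ for $t\ge0$.

Let $K_\star$ and $P_\star$ be the LQR gain and Riccati solution. The LTI controller for $G$ applies $K_\star\hat x_t$ plus a stable causal filter of $e$. Let $v_t$ be $(R+B^\top P_\star B)^{1/2}$ times the difference between $u_t$ and this expression, with the filter acting on the two-sided signal $e$.

By induction, $\hat x_t$, $y_t$, $u_t$ and $v_t$ are functions of $\omega$ and $(e_s)_{s\le t}$. The output $z$ is now generated from $d$ and $v$ by a stable linear system. It differs from $Gd+Uv$ only by a transient due to the initial value of $\hat x$.

For the last claim, $R\succ0$ and detectability bound the energies of $u$ and $x$ by $O(T)$. The same bound follows for $\hat x$, and hence for $v$. ∎

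In the next two proofs we may assume $\mathrm{AC}^{\rm step}(\pi)<\infty$, so the last claim of Lemma 3 applies.

### B.3 Proof of Proposition 1

The adversary uses $\delta_t=0$ for $t<0$, and
$$\delta_t=\frac{r\,a_t}{\sqrt{\eta^2\alpha^2+|a_t|^2}}\qquad(t\ge0).$$
This is causal and lies in $\mathcal D$. Let $v$ be given by Lemma 3.

**Step 1: expanding the cost.** The state of the stable system $U$, driven by $v$, has expected energy $O(T)$ on $[0,T)$. Its second moment is therefore bounded along an infinite sequence of times $T$.

Fix such a $T$, and set $v_t=0$ and $\delta_t=0$ for $t\ge T$. Nothing changes before time $T$, and $Uv$ has expected energy $O(1)$ afterwards. Since $\|Uv\|=\|v\|$,
$$\mathbb E\sum_{t<T}|z_t|^2=\mathbb E\sum_{t<T}|(Gd)_t|^2+\mathbb E\|v\|^2+2\,\mathbb E\langle v,U^*Gd\rangle+O(\sqrt T).\tag{10}$$
The vector $\delta_t$ is a function of $(w_s)_{s\le t}$, and the conditional expectation of $(G^*Gw)_t$ given these variables is $a_t$. Dropping the nonnegative term that is quadratic in $\delta$, we obtain
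$$\mathbb E\sum_{t<T}|(Gd)_t|^2\ge T\big(\sigma^2\|G\|_2^2+2\,\mathbb E\langle a_0,\delta_0\rangle\big)-O(1).\tag{11}$$

**Step 2: relative entropy.** Let $\mathsf Q$ be the law of $(d,\omega)$, and let $\mathsf P$ be the law of $(w,\omega)$. Condition on the past before time $t$. The map $w_t\mapsto d_t$ has Jacobian $I+\Xi$, where $\Xi=NL_0$ and:

- $L_0\succeq0$ is the constant coefficient of $G^*G$;
- $N$ is symmetric, with $0\prec N\preceq\frac r{\eta\alpha}I$.

Hence $\Xi$ has nonnegative real eigenvalues. Since $\alpha^2\ge\sigma^2\|L_0\|_F^2$, we also have $\|\Xi\|_F^2\le r^2/(\eta\sigma)^2$.

The map is a local diffeomorphism with bounded displacement, so it is a global diffeomorphism. Change of variables and Gaussian integration by parts show that the conditional relative entropy of $d_t$ with respect to $\mathcal N(0,\sigma^2I)$ is
$$\mathbb E\Big[\frac{|\delta_t|^2}{2\sigma^2}+\operatorname{tr}\Xi-\log\det(I+\Xi)\Big]\le\frac{r^2}{2\sigma^2}+\frac12\mathbb E\|\Xi\|_F^2.$$
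The map $w\mapsto d$ is causally invertible, so the chain rule gives
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{Tr^2}{2\sigma^2}(1+\eta^{-2}).\tag{12}$$

**Step 3: the gain from adaptation.** Put $X=\langle v,U^*Yd\rangle$, regarded as a function of $(d,\omega)$. We claim that for every real $\theta$,
$$\mathbb E_{\mathsf P}\exp\Big(\theta X-\tfrac12\theta^2\sigma^2\|Y\|_\infty^2\|v\|^2\Big)\le1.\tag{13}$$
Let $e=Vd$, $\tilde g=U^*YV^*$ and $Y_\perp=U^*Y(I-V^*V)$. Then
$$X=\langle\tilde g^*v,e\rangle+\langle v,Y_\perp d\rangle .$$

Under $\mathsf P$, the process $e$ is white with covariance $\sigma^2I$ and is independent of $Y_\perp d$. Given $(e,\omega)$, the second term is therefore centered Gaussian with variance $\sigma^2\|Y_\perp^*v\|^2$.

The filter $\tilde g^*$ is strictly causal, so $(\tilde g^*v)_s$ depends only on $\omega$ and $(e_t)_{t<s}$. The first term is thus a sum of conditionally Gaussian martingale differences, with total conditional variance $\sigma^2\|\tilde g^*v\|^2$.

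Finally,
$$\|\tilde g^*v\|^2+\|Y_\perp^*v\|^2=\|Y^*Uv\|^2\le\|Y\|_\infty^2\|v\|^2.$$
Integrating out the second term and applying the exponential supermartingale inequality to the first proves (13).

Assume $Y\ne0$, since otherwise $X=0$. Apply the entropy inequality $\mathbb E_{\mathsf Q}Z\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log\mathbb E_{\mathsf P}e^Z$ to the exponent in (13), with $\theta=-1/(2\sigma^2\|Y\|_\infty^2)$. With (12), this gives
$$2\,\mathbb E_{\mathsf Q}X+\tfrac12\mathbb E_{\mathsf Q}\|v\|^2\ge-2Tr^2(1+\eta^{-2})\|Y\|_\infty^2.\tag{14}$$

**Step 4: replacing $Y$ by $G$.** We have
$$2\,\mathbb E\langle v,U^*(G-Y)d\rangle+\tfrac12\mathbb E\|v\|^2\ \ge\ -2\,\mathbb E\sum_{0\le t<T}\big|(U^*(G-Y)d)_t\big|^2.$$
Writing $d=w+\delta$, the right side is at least
$$-4T\big(\sigma^2\|G-Y\|_2^2+r^2\|G-Y\|_\infty^2\big).$$
Substitute this bound, (11) and (14) into (10). Divide by $T$, and let $T\to\infty$ along the chosen sequence. ∎

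### B.4 Proof of Proposition 2

In this proof, signals may be complex and are identified with their Fourier transforms. Define
$$\mathcal K=\{h\in\ell^2:(Vh)_t=0\text{ for }t<0\},\qquad\mathcal N=\{k\in\ell^2:(U^*k)_t=0\text{ for }t\ge0\}.$$
Disturbances in $\mathcal K$ are invisible before time zero. Outputs in $\mathcal N$ are orthogonal to everything that the controller can produce from time zero onward.

**Lemma 4.** *There exist $\rho\in[0,1)$, a filter $\zeta=e^{i\theta_0}S$, a signal $h_1$ with $|h_1|\le1$ almost everywhere on the circle, and $k\in\mathcal N$ with $\|k\|\le1$, such that*
$$h=(1-\rho)^{3/2}(1-\rho\zeta)^{-2}h_1\in\mathcal K,\qquad \Gamma:=\operatorname{Re}\langle G_\star h,k\rangle\gtrsim\gamma_\infty .$$

*Proof.* Let $\Gamma_0$ be the supremum of $|\langle G_\star h,k\rangle|$ over unit vectors $h\in\mathcal K$ and $k\in\mathcal N$. We first show that $\gamma_\infty\le3\Gamma_0$.

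Take $h=V^*a$ and $k=Ub$, with $a$ supported on $t\ge0$ and $b$ on $t<0$. This shows that the Hankel norm of $g$ is at most $\Gamma_0$. By Nehari's theorem, $\inf_\Theta\|g+\Theta\|_\infty\le\Gamma_0$.

Next, all shifts of a signal in $\ker V$ lie in $\mathcal K$, and any signal shifted far into the past is arbitrarily close to $\mathcal N$. Hence $\|G_\star(I-V^*V)\|_\infty\le\Gamma_0$. Symmetrically, $\|(I-UU^*)G_\star\|_\infty\le\Gamma_0$. Since
$$G_r=G_\star(I-V^*V)+(I-UU^*)G_\star V^*V,$$
we obtain $\|G_r\|_\infty\le2\Gamma_0$, and so $\gamma_\infty\le3\Gamma_0$.

Choose unit vectors $h_0\in\mathcal K$ and $k_0\in\mathcal N$ with $|\langle G_\star h_0,k_0\rangle|\ge\gamma_\infty/4$. Let $a_0,b_0$ be scalar causal outer functions with
$$|a_0|^2=1+|h_0|^2,\qquad|b_0|^2=1+|k_0|^2.$$
Their inverses are causal and bounded. Thus $h_1=h_0/a_0\in\mathcal K$ and $k_1=k_0/\bar b_0\in\mathcal N$, and both have modulus at most one on the circle.

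For scalar causal $a,b\in H^2$, we have $ah_1\in\mathcal K$ and $\bar bk_1\in\mathcal N$. The pairing
$$(a,b)\mapsto\langle G_\star ah_1,\bar bk_1\rangle$$
is a scalar Hankel form with bounded symbol $k_1^*G_\star h_1$. Evaluating it at $(a_0,b_0)$ shows that its norm is at least $\gamma_\infty/8$.

Let $[a]$ be the supremum of the modulus of this pairing over $\|b\|\le1$. By Bonsall's theorem, there are $\rho'$ and $\zeta$ with
$$\big[(1-\rho'\zeta)^{-1}\big]\gtrsim\gamma_\infty(1-\rho')^{-1/2}.$$
Now use $[\zeta a]\le[a]$ and the identity
$$(1-\rho'\zeta)^{-1}=1+\zeta\int_0^{\rho'}(1-\rho\zeta)^{-2}\,d\rho .$$
They give
$$\big[(1-\rho'\zeta)^{-1}\big]\le2(1-\rho')^{-1/2}\sup_\rho\big[(1-\rho)^{3/2}(1-\rho\zeta)^{-2}\big].$$
Choose $\rho$ and $b$ within a factor two of the supremum. Set $k=\bar bk_1$, and adjust its phase to make the pairing real and positive. ∎

**Step 1: a bounded random signal.** Fix a horizon $T$. For $\xi\in\mathbb C^T\cong\mathbb R^{2T}$, define
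$$\delta=\frac r7\operatorname{Re}\sum_{j=0}^{T-1}\xi_jS^jh,\qquad f=\sum_{j=0}^{T-1}\xi_jS^jh',\qquad h'=(1-\rho)^{1/2}(1-\rho\zeta)^{-1}h_1 .$$
Then $\|h'\|\le1$, and $|h'|^2\le(1-\rho)^{-1}$ on the circle. Introduce the quadratic forms
$$q_t(\xi)=(1-\rho)\sum_{l\ge0}\rho^l|f_{t-l}|^2=\xi^\top A_t\xi .$$
Since $h=(1-\rho)(1-\rho\zeta)^{-1}h'$, Jensen's inequality gives $|\delta_t|^2\le r^2q_t/49$.

Let $M=\lfloor1/(1-\rho)\rfloor$, so that $\rho^M\le e^{-1/2}$ and $\rho^{M-1}\ge e^{-1}$. Let $\mathcal I$ be the set of multiples of $M$ in $[0,T+M)$. Then
$$\operatorname{tr}A_t\le2,\qquad\sum_{t\in\mathcal I}A_t\preceq\frac{I}{1-\rho^M}\preceq2.6\,I,\qquad q_s\le e\,q_t\quad(t-M<s\le t).\tag{15}$$
The first bound follows from $\|h'\|\le1$. The second follows from
$$\sum_{t\in\mathcal I}q_t\le\frac{1-\rho}{1-\rho^M}\|f\|^2,\qquad\|f\|^2\le\frac{|\xi|^2}{1-\rho}.$$
The third follows from $q_t\ge\rho^{t-s}q_s$.

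The adversary draws $\xi$, independently of $w$, from the density
$$\mu(\xi)\propto e^{-|\xi|^2/2}\prod_{t\in\mathcal I}\big(1-q_t(\xi)/16\big)_+^4 .$$
On its support, $q_s\le16e<49$ for all $0\le s<T$. Hence $\delta_s\in\mathcal D$ throughout the horizon.

The density is even, and each factor in the product is log-concave. By the Brascamp–Lieb inequality, $\mathbb E\,\xi\xi^\top\preceq I$. The second moments of $\delta_t$ are therefore bounded uniformly in $t\in\mathbb Z$ and $T$. So Lemma 3 applies with $G=G_\star$ and with constants independent of $T$.

**Step 2: Fisher information.** Let $s=-\nabla\log\mu$ be the score. The density vanishes to fourth order at the boundary of its support, so integration by parts gives
$$\mathbb E[s\xi^\top]=I,\qquad\mathbb E[s_j\mid\xi_i,\ i\ne j]=0,\qquad\mathbb E[ss^\top]=\mathbb E[-\nabla^2\log\mu].$$
Since $A_t\xi\xi^\top A_t\preceq q_tA_t$, the Hessian of $-4\log(1-q_t/16)$ is at most
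$$\tfrac32(1-q_t/16)^{-2}A_t.$$

Let $\mu_t$ be the density obtained by omitting the factor with index $t$. The Brascamp–Lieb inequality and (15) give $\mathbb E_{\mu_t}q_t\le2$. By Jensen's inequality,
$$\mathbb E_{\mu_t}(1-q_t/16)_+^4\ge(7/8)^4>\tfrac12.$$
Consequently
$$\mathbb E_\mu(1-q_t/16)^{-2}=\frac{\mathbb E_{\mu_t}(1-q_t/16)_+^2}{\mathbb E_{\mu_t}(1-q_t/16)_+^4}\le2 .$$
Summing the Hessians and using (15), we obtain
$$\mathbb E[ss^\top]\preceq I+3\sum_{t\in\mathcal I}A_t\preceq9I.\tag{16}$$

**Step 3: testing the output.** Regard $s$ as a vector in $\mathbb C^T$, and put
$$\varphi=\operatorname{Re}\sum_{j=0}^{T-1}s_jS^jk.$$
By (16), $\mathbb E\|\varphi\|^2\le9T$. Since $k\in\ell^2$, the same bound shows that the expected energy of $\varphi$ outside $[0,T)$ is $o(T)$. Take $v$ from Lemma 3, and set it to zero for $t\ge T$. We have three identities.

- $\mathbb E\langle G_\star\delta,\varphi\rangle=Tr\Gamma/7$. This follows from $\mathbb E[s\xi^\top]=I$.
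- $\mathbb E\langle Uv,\varphi\rangle=0$. Since $h\in\mathcal K$, the input $v_t$ depends on $\xi$ only through $\xi_0,\dots,\xi_t$. Since $k\in\mathcal N$, the vector $(U^*\varphi)_t$ involves only the scores $s_j$ with $j>t$. These have conditional mean zero.
- $\mathbb E\langle Uv,G_\star w\rangle=0$. By (5), the Gaussian vector $(U^*G_\star w)_t$ is independent of $\xi$, $\omega$ and $((Vw)_l)_{l\le t}$.

Restricting these inner products to $[0,T)$ changes them by $o(T)$. For the first two, use that $G_\star\delta$ and $Uv$ have expected energy $O(T)$. For the third, use that $Uv$ decays exponentially after time $T$ from a state of second moment $O(T)$.

The process $G_\star w$ is centered and independent of $\delta$ and $\varphi$. On $[0,T)$, apply $\|z\|^2\ge2\langle z,\psi\rangle-\|\psi\|^2$ with $\psi=G_\star w+\theta\varphi$. This gives
$$\frac1T\,\mathbb E\sum_{t<T}|z_t|^2\ge\mathrm{NC}_\star+\frac{2\theta r\Gamma}7-9\theta^2-o(1).$$
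Taking $\theta=r\Gamma/63$ gives an excess of $r^2\Gamma^2/441\gtrsim\varepsilon\gamma_\infty^2$. ∎

## Appendix C: Proof of Theorem 3

Let $\theta_1,\dots,\theta_n,2\pi$ be rationally independent. The state consists of $a_t\in\mathbb C^n$ and $b_t\in\mathbb R$, with
$$a_{l,t+1}=\rho e^{i\theta_l}a_{l,t}+\sqrt{(1-\rho^2)/n}\,\big(w'_{l,t}+iw''_{l,t}\big),\qquad s_t=\operatorname{Re}\sum_la_{l,t},$$
$$b_{t+1}=s_t-u_t,\qquad y_t=s_t+\mu w_t^y+\delta_t.$$
All noise components are independent standard Gaussians, and the stage cost is $b_t^2+\mu u_t^2$. We choose $\rho<1$ and $0<\mu\le1/n$ below. In steady state, $\mathbb Es_t^2=1$ and each $n|a_{l,t}|^2$ is $\chi^2_2$-distributed.

**LTI controllers.** The input does not affect $y$, so a stabilizing LTI controller is a stable filter $K$. Let $\kappa=\|K\|_\infty$. The adversary plays a unit sinusoid with independent uniform phase at a frequency where $|K|=\kappa$. The cost is then at least
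$$(1-\kappa)_+^2+\kappa^2/2\ge1/3.$$

**A nonlinear controller.** For $c\in\mathbb C^n$, put $N_j(c)=\operatorname{Re}\sum_lc_le^{ij\theta_l}$. Choose $W$ so large that, for all $c$,
$$\max_{0\le j<W}|N_{-j}(c)|\ge\tfrac12|c|_1,\qquad\frac1W\sum_{0\le j<W}N_j(c)^2\le|c|^2.\tag{17}$$
The first inequality is possible by Kronecker's theorem. The second is possible because the average converges to $|c|^2/2$, uniformly on the unit sphere.

At each positive multiple $t$ of $W$, the controller selects a measurable minimizer $\hat a$ of
$$\mathcal F(c)=\max_{0\le j<W}|y_{t-j}-N_{-j}(c)|+\sqrt n\,|c|_\infty .$$
It applies $u_{t+j}=N_j(\hat a)$ for $0\le j<W$. Before time $W$ it applies zero.

Define
$$\Delta_t=\max_{|j|<W}|s_{t+j}-N_j(a_t)|+\mu\max_{0\le j<W}|w^y_{t-j}|,\qquad Z_t=1+\Delta_t+\sqrt n\,|a_t|_\infty.$$
Choose $\rho$ close enough to one, and $\mu$ small enough, that $\mathbb E\Delta_t^2\le1/n$ in steady state. Then $\mathbb EZ_t^2\lesssim\log n$ in steady state. The effect of the initial state decays exponentially.

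For every admissible attack, $\mathcal F(\hat a)\le\mathcal F(a_t)\le Z_t$. By (17), the error $c=\hat a-a_t$ satisfies
$$|c|_1\le4Z_t,\qquad|c|_\infty\le2Z_t/\sqrt n,$$
and hence $|c|^2\le8Z_t^2/\sqrt n$. The second part of (17) then gives
$$\frac1W\sum_{0\le j<W}(s_{t+j}-u_{t+j})^2\le2\Delta_t^2+\frac{16Z_t^2}{\sqrt n}.$$
Finally, $\mu u_t^2\le\frac2n\big(s_t^2+(s_t-u_t)^2\big)$. Taking expectations and averaging over time gives $\mathrm{AC}^{\rm step}\lesssim(\log n)/\sqrt n$. ∎
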